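\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alg}{\mathbf{Alg}}

\title{Self-Directed Batch Learning in\\ Sparse Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider batch learning in sparse linear contextual bandits when the decision maker chooses who is in each batch, and not only how large it is. We determine the minimax regret up to a constant factor for every number of batches $M$, both in high dimension and in fixed dimension. Let $T$ be the population size, and let $D=s_0\log(ed/s_0)$ for sparsity $s_0$ and dimension $d$. Suppose that the best action leads by a constant for all but a small fraction of the population. Then exactly three batches are needed for the optimal regret $\sqrt{DT}$, whereas serving the same individuals in order of arrival takes $\Omega(\log\log(T/D))$ batches. Three batches also give the optimal rate under every margin exponent below one. Under margin exponent one and $M\ge3$, the minimax regret is $D$ times the $(M-2)$-fold iterated logarithm of $T/D$, while arrival order forces a power of $T/D$ for every fixed $M$. The upper bound is attained by a polynomial-time greedy algorithm that puts ambiguous cases on a waiting list. The lower bound holds for algorithms that see the whole population in advance and partition it adaptively in any way.
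\end{abstract}

\section{Introduction}

Personalized decisions are often made in a few large rounds. A firm sends offers to its customers in several waves, and a health program enrolls patients in phases. Outcomes arrive only when a round ends. Each individual is described by many covariates, of which few matter. Sparse linear contextual bandits with a batch constraint are a natural model for these problems.

\citet{RZ} studied this model with $M$ batches whose sizes are chosen dynamically. They showed that the optimal regret is $\sqrt{Ts_0}\,(T/s_0)^{1/(2(2^M-1))}$ up to logarithmic factors. Hence about $\log\log(T/s_0)$ batches are needed to match fully online learning, and dynamic sizes do essentially no better than static ones. The same doubly logarithmic law appears throughout the literature on batched bandits \citep{PRCS,GHRZ,Han,JM}.

In these models, individuals are served in the order in which they arrive. Yet the marketer in the motivating example of \citet{RZ} already holds the customer list and has to divide it into waves. Such a decision maker controls the membership of each batch as well as its size. We call this \emph{self-directed batch learning}, and we ask what the additional control is worth.

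It turns out to be worth a great deal. After a pilot batch, most individuals have a best action that is no longer in doubt. Treating them costs almost nothing, and their outcomes are still informative about everyone else. In arrival order, this free information comes mixed with ambiguous individuals, who must be treated too early. A self-directed algorithm can collect it first.

\subsection{Main Results}

Write $D=s_0\log(ed/s_0)$ and $N=T/D$. We keep the sub-Gaussianity and diversity assumptions of \citet{RZ}, and describe a population by two more numbers. The best action leads by at least $h$ for all but a small fraction of individuals, and $\alpha\in[0,1]$ is a margin exponent for the remainder. The choice $h=0$ adds no assumption. We show that the minimax regret is of order $Db_M$, where $b_M$ is the least $b$ for which the sequence
\begin{equation}\label{eq:grid}
u_0=1,\qquad u_m=\min\big\{N,\ b\sqrt{u_{m-1}}\;e^{h^2u_{m-1}}\big\}
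\end{equation}
satisfies
\begin{equation}\label{eq:last}
\psi(u_{M-1})\le b,\qquad\text{where }\ \psi(u)=Nu^{-1/2}(1+h^2u)^{-\alpha/2}.
\end{equation}
Without the exponential factor, \eqref{eq:grid} is the familiar minimax grid. That factor is the gain from choosing who goes first.

Theorem~\ref{thm:lower} is the lower bound. It covers all self-directed algorithms, when $d$ is bounded and when $d$ is a large enough polynomial in $T$. Theorem~\ref{thm:upper} is the matching upper bound, valid in every dimension. The constants depend on neither $M$ nor $h$, and no logarithmic factor is lost.

For fixed $h>0$ and $M\ge3$ the rate is explicit:
\[
Db_M\asymp D\big(N^{(1-\alpha)/2}+\log^{(M-2)}N\big),
\]
where $\log^{(k)}$ is the $k$-fold iterated logarithm. The table lists the number of batches needed to come within a constant factor of the best regret achievable with unlimited batches in any order.

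\begin{center}
\begin{tabular}{llll}
\toprule
Margin exponent & Optimal regret & Arrival order & Self-directed\\
\midrule
$0\le\alpha<1$ & $DN^{(1-\alpha)/2}$ & $\Omega(\log\log N)$ & exactly $3$\\
$\alpha=1$ & $D$ & $\Omega(\log N/\log\log N)$ & $\log^*N\pm O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent Both columns of batch counts are proved below for the same class of instances. At $h=0$ our formula gives the rate of \citet{RZ}, with $D$ in place of $s_0$. In our two regimes their lower bound therefore survives free choice of order, needs only two arms, and holds without its factor $M^{-4}2^{-7M/2}$. However, a bounded number of batches gives regret $O(\sqrt{DT})$ as soon as $h\ge N^{-1/2+c}$ for some $c>0$.

\subsection{Managerial Insights}

First, the membership of the batches can matter more than their number. Take four batches and a fixed $h>0$. Without a margin condition, choosing the order reduces the regret from at least order $DN^{8/15}$ to $DN^{1/2}$, and the fourth batch is not needed. With margin exponent one, it reduces the regret from at least order $DN^{1/4}$ to $D\log\log N$.

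Second, a waiting list captures the whole gain, up to a constant. Our algorithm takes individuals in their given order and postpones a fixed fraction of them, those with the closest calls, to the last batch. It does not need to see the population in advance. Everyone receives the action estimated to be best at the time of treatment.

\subsection{Other Related Work}

Batched bandits in arrival order are studied by \citet{PRCS} and \citet{GHRZ} without covariates, by \citet{Han} and \citet{RZ} with linear rewards, and by \citet{JM} with nonparametric rewards. Margin conditions lead to regret that is logarithmic or polylogarithmic in $T$ in fully online problems \citep{GZ,BB,LS}, and \citet{Fan} obtain such guarantees with $O(\log T)$ batches. \citet{GZ} prove a $\log T$ lower bound for arrival order in a closely related model. In contrast, our bound for $\alpha=1$ and enough batches does not grow with $T$. For a fixed finite action set, \citet{RJX} reach asymptotic optimality on each fixed instance with three batches, while their minimax guarantee uses $O(\log\log T)$.

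Choosing the order of examples is the subject of self-directed learning \citep{GS}. The closest work is that of \citet{DKTZ} on noiseless linear classification with immediate feedback. They predict on large-margin points first and make $O(d\log\log T)$ mistakes on uniformly spherical data. We use the same principle of taking clear cases first. Our contribution is the sharp tradeoff between regret and batches under noisy rewards. Iterated logarithms also govern the number of rounds in the pure exploration problems of \citet{AAAK}.

\section{Problem Formulation}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The function $\log^{(k)}$ is the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*x$ is the least $k$ with $\log^{(k)}x=1$. Unnumbered constants $c,C>0$ may change from line to line. We assume $T\ge D$, so that $N\ge1$.

\subsection{Sparse Linear Contextual Bandits}

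There are $T$ individuals and $K\ge2$ actions. Individual $t$ has contexts $(x_{t,a})_{a\in[K]}$ in $\R^d$. These tuples are iid across individuals, with arbitrary dependence across actions. Each individual is treated once, and action $a$ yields the reward $x_{t,a}^\top\theta^\star+\xi_t$. The noises $\xi_t$ are iid, centered, $1$-sub-Gaussian and independent of the contexts. The parameter satisfies $\|\theta^\star\|\le1$ and $\|\theta^\star\|_0\le s_0$. The \emph{gap} $\Delta_t$ is the difference between the largest and second largest of the numbers $x_{t,a}^\top\theta^\star$, $a\in[K]$.

\subsection{Assumptions}

The first two assumptions follow \citet{RZ}.

\begin{assumption}[Sub-Gaussianity]\label{as:sg}
$\E\exp(v^\top x_{t,a})\le\exp(\|v\|^2/2)$ for all $v\in\R^d$ and $a\in[K]$.
\end{assumption}

\begin{assumption}[Diversity]\label{as:div}
Let $a(\theta)$ be the smallest maximizer of $a\mapsto x_{t,a}^\top\theta$. There are $\gamma,\rho\in(0,1]$ such that $\PP\big((v^\top x_{t,a(\theta)})^2\ge\gamma\big)\ge\rho$ for all $\theta\in\R^d$ and all unit vectors $v$.
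\end{assumption}

\begin{assumption}[Gap profile]\label{as:gap}
For parameters $h,\alpha\in[0,1]$:
\begin{enumerate}
\item[(i)] $\PP(\Delta_t<h)\le\rho/8$;
\item[(ii)] $\E\big[(1+|v^\top x_{t,a}|^3)\one\{\Delta_t\le y\}\big]\le10\,(y/h)^\alpha$ for all $0<y\le h$, all $a\in[K]$ and all unit vectors $v$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:gap}
Assumption~\ref{as:gap} is empty when $h=0$. Assumption~\ref{as:sg} gives $\E|v^\top x_{t,a}|^3\le8$. So (ii) is automatic when $\alpha=0$, and its inequality always holds for $y>h>0$. By H\"older's inequality, the usual margin condition $\PP(\Delta_t\le y)\le(y/\Delta_*)^{\alpha'}$ implies the assumption for each $\alpha<\alpha'$, with $h$ a constant multiple of $\Delta_*$. Independent standard Gaussian contexts satisfy it with $\alpha=1$ and $h$ a constant multiple of $\|\theta^\star\|$.
\end{remark}

\subsection{Self-Directed Batch Learning}

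\begin{definition}
A self-directed $M$-batch algorithm $\Alg$ sees all contexts at the outset. For $m=1,\dots,M$, it chooses a possibly empty set $S_m$ of untreated individuals and an action $a_t$ for each $t\in S_m$, and then observes their rewards. Its choices may depend on the contexts, earlier rewards and independent randomness. The set $S_M$ contains everyone who is left. The regret is
\[
R_T(\Alg)=\sum_{t=1}^T\ell_t,\qquad \ell_t=\max_{a\in[K]}x_{t,a}^\top\theta^\star-x_{t,a_t}^\top\theta^\star .
\]
\end{definition}

Let $t_m=|S_1|+\dots+|S_m|$ and $t_0=0$. An algorithm \emph{follows arrival order} if $S_m=\{t_{m-1}+1,\dots,t_m\}$ for all $m$. Every dynamic batch algorithm of \citet{RZ} is of this kind. An \emph{instance} is a context law, a noise law and a parameter that satisfy the conditions above. Suprema of the regret are over all instances with the given $(K,d,s_0,\gamma,\rho,h,\alpha)$.

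In \eqref{eq:grid}, each $u_m$ is continuous and nondecreasing in $b$, and $\psi$ is decreasing. Hence \eqref{eq:last} holds exactly for $b$ in a half-line $[b_M,\infty)$, and
\begin{equation}\label{eq:floor}
b_M\ \ge\ \psi(N)\ \ge\ \sqrt{N/(1+h^2N)}\ \ge\ 1/\sqrt2 .
\end{equation}
Both of our bounds use the following description of the sequence, proved in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:grid}
Let $M\ge2$ and $b\ge16\psi(N)$. Let $J$ be the first $m\in[M-1]$ with $u_m=N$, or $M-1$ if there is none. Let $m^*$ be the first $m\in[J]$ with $h^2u_m\ge1$, or $J$ if there is none. Then:
\begin{enumerate}
\item[(a)] $u_m\ge\min\{N,16u_{m-1}\}$ for all $m\ge1$, and in particular $u_J=u_{M-1}$;
\item[(b)] $h^2u_{m-1}\le1$ for $1\le m\le m^*$, and $h^2u_{m-1}\ge16^{m-1-m^*}$ for $m^*<m\le J$;
\item[(c)] if $m^*\ge2$, then $2^{m^*}\le4\log_2u_1\le u_1$.
\end{enumerate}
\end{lemma}

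\section{Fundamental Limits: Regret Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1]$, $K=2$, $\gamma\le1/8$ and $\rho\le1/200$. There are $c,T_0>0$, depending only on $\varepsilon$ and $\rho$, with the following property. Let $T\ge T_0$, $2\le s_0\le d$, $0\le h\le\rho/32$ and $\alpha\in[0,1]$, and suppose that
\[
\textup{(H)}\quad s_0^5\,T^{1+\varepsilon}\le d\le T^{1/\varepsilon}
\qquad\text{or}\qquad
\textup{(F)}\quad d\le1/\varepsilon .
\]
Then, for every $M\ge1$, every self-directed $M$-batch algorithm satisfies
\begin{equation}\label{eq:lower}
\sup\E[R_T(\Alg)]\ge c\,D\,b_M .
\end{equation}
If $\Alg$ follows arrival order and $M\le\log T$, then also
\begin{equation}\label{eq:arrival}
\sup\E[R_T(\Alg)]\ge c\,M^{-2}D\,N^{1/(1+\omega+\dots+\omega^{M-1})},\qquad \omega=(1+\alpha)/2 .
\end{equation}
\end{theorem}

\paragraph{Main proof outline.}
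In arrival order, the usual argument shows that the estimation error is large and applies this to a fresh context. Here no context is fresh. The algorithm can search all $T$ individuals for a few whose best action happens to be certain, and it can design earlier batches to create such individuals. We must also bound from below error probabilities as small as a power of $T$.

Section~\ref{sec:inst} constructs the instances. Section~\ref{sec:probe} contains the main step: in high dimension, a weak sparse signal is almost indistinguishable from independent unobserved effects, one per individual. No choice of order helps to predict such effects. Section~\ref{sec:amb} bounds the cost of the ambiguous individuals. Section~\ref{sec:bad} handles adaptive batch sizes with the ``bad events'' of \citet{GHRZ} and \citet{RZ}, weighted so that nothing depending on $M$ is lost. Section~\ref{sec:arr} proves \eqref{eq:arrival}.

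\subsection{Construction of the Instances}\label{sec:inst}

Label the actions $a=\pm1$ and let $x_{t,a}=a\,w_t$. The coordinates of $w_t$ are independent. The second is a uniform sign, and coordinates $3,\dots,d$ are standard Gaussian. The first, denoted $g_t$, is symmetric. With $p=\rho/16$ and $U$ uniform on $[0,1]$, we let $|g_t|=U$ with probability $1-p$, and $|g_t|=U^{1/\alpha}$ with probability $p$. For $\alpha=0$ the latter value is $0$. Put $H=8h/\rho\le1/4$.

\begin{lemma}\label{lem:inst}
These contexts satisfy Assumptions~\ref{as:sg}--\ref{as:gap} for every $\theta^\star$ whose first coordinate is $H$.
\end{lemma}

The proof is in Appendix~\ref{app:inst}. All noise in this section is Gaussian with variance at most one. Multiplying a reward by its action, we may therefore suppose that individual $t$ has a \emph{response} $Y_t=w_t^\top\theta^\star+\xi_t$, which is revealed on treatment whatever the action. Let $\PP_0$ be the law under $\theta^\star=He_1$ and noise variance one, where $e_j$ is the $j$-th standard basis vector.

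\subsection{No Choice of Individuals Is Safe}\label{sec:probe}

An \emph{$n$-probe} is a randomized procedure that sees all contexts and adaptively reads at most $n$ responses. It then either gives up or returns a pair $(i,a)$, where $a=\pm1$ and $Y_i$ has not been read. The pair is \emph{$\delta$-wrong} if $a\,w_i^\top\theta^\star\le-\delta$. Giving action $a$ to individual $i$ then loses at least $2\delta$. Set $c_1=\varepsilon^2/32$. Set $\zeta=4T^{-\varepsilon/8}$ under (H), and $\zeta=0$ under (F).

\begin{lemma}\label{lem:probe}
Let $0<\delta\le1/4$, $n\delta^2\le c_1D$ and $0\le\beta\le H$. Suppose that an $n$-probe only returns individuals with $|Hg_i|\le\beta$, and that it returns a pair with probability $\pi$ under $\PP_0$. Then there is a prior on instances under which it returns a $\delta$-wrong pair with probability at least
\[
c\,\pi^2e^{-(1+\beta/\delta)^2}-\zeta .
\]
\end{lemma}

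\begin{proof}[Proof under \textup{(F)}]
Take $\theta^\pm=He_1\pm(\beta+\delta)e_2$ with noise variance one, and call the resulting laws $\PP_\pm$. Let $E_\pm$ be the event that the probe returns a pair with $a\,w_{i,2}=\mp1$. Such a pair is $\delta$-wrong under $\theta^\pm$. One of the two events has $\PP_0$-probability at least $\pi/2$. The likelihood ratio $d\PP_0/d\PP_\pm$ of the probe's observations has second moment at most $e^{n(\beta+\delta)^2}$ under $\PP_\pm$. By Cauchy--Schwarz,
\[
\PP_\pm(E_\pm)\ge\PP_0(E_\pm)^2e^{-n(\beta+\delta)^2}.
\]
Since $D\le d\le1/\varepsilon$, we have $n\delta^2\le1$, and the claim follows.
\end{proof}

The proof under (H) borrows two known devices. One is to offset a sparse signal by lowering the noise variance, as in detection lower bounds \citep{ITV,Ver}. The other is the information inequality behind lower bounds for the index problem in one-way communication.

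\begin{proof}[Proof under \textup{(H)}]
Let $q=s_0-1$. Among the Gaussian coordinates, fix $q$ disjoint blocks, each of size $L=\lfloor d/s_0\rfloor\ge s_0^4T^{1+\varepsilon}/2$. The prior picks a uniform coordinate $\iota_j$ from each block, independently, and sets
\[
\theta^\star=He_1+\tau\sum_{j=1}^qe_{\iota_j},\qquad \tau=\delta/\sqrt q,\qquad \xi_t\sim\mathcal N(0,\sigma^2),\qquad\sigma^2=1-\delta^2 .
\]
Write $Z_l=(w_{t,l})_{t\in[T]}$ for the $l$-th column of the context matrix. Let $Z'_1,\dots,Z'_q$ be fresh standard Gaussian vectors in $\R^T$, which the probe does not see. For $0\le j\le q$, let $\PP^{(j)}$ be the experiment with unchanged contexts and response vector
\[
Y=Hg+\tau\sum_{k\le j}Z'_k+\tau\sum_{k>j}Z_{\iota_k}+\xi .
\]
Let $E$ be the event that the probe returns $(i,a)$ with $a(Y_i-\xi_i)\le-\delta$. We must bound $\PP^{(0)}(E)$ from below.

\emph{Step 1: the last experiment.} Under $\PP^{(q)}$ we have $Y_t=Hg_t+\delta G_t+\xi_t$, where the $G_t$ are iid standard Gaussian and independent of the contexts and noise. So the contexts and responses have exactly the law $\PP_0$. The returned individual is unread, so $G_i$ is still standard Gaussian given everything the probe has seen. Hence
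\[
\PP^{(q)}(E)\ge\pi\,\PP(G_1\ge1+\beta/\delta)\ge c\,\pi e^{-(1+\beta/\delta)^2}.
\]

\emph{Step 2: a common reference for $\PP^{(j-1)}$ and $\PP^{(j)}$.} Let $Q$ be the experiment in which the term of block $j$ is removed from $Y$. Let $V$ collect all randomness other than $\iota_j$, $Z'_j$ and the columns of block $j$. In particular, $V$ includes $\xi$ and the probe's own randomness. Let $\Pi$ consist of the set $I$ of individuals read, together with the probe's output. For $z\in\R^T$, define
\[
\Lambda(z)=\prod_{t\in I}\exp\Big(\frac{\tau z_t\xi_t}{\sigma^2}-\frac{\tau^2z_t^2}{2\sigma^2}\Big).
\]
Under $Q$, let $F(z)$ be the indicator that the probe returns $(i,a)$ with $a(Y_i-\xi_i+\tau z_i)\le-\delta$. Both $F(z)$ and $\Lambda(z)$ are functions of $(V,\Pi,z)$.

Fix all randomness except $\xi$. Whether $\Pi$ takes a given value then depends only on the responses in the corresponding set $I$, and $Y_i-\xi_i$ is fixed. The Gaussian change of measure on $I$ gives
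\begin{equation}\label{eq:change}
\PP^{(j-1)}(E)=\E_Q[F(Z_{\iota_j})\Lambda(Z_{\iota_j})],\qquad
\PP^{(j)}(E)=\E_Q[F(Z'_j)\Lambda(Z'_j)] .
\end{equation}

\emph{Step 3: the probe's choices say little about a random column.} The variable $\Pi$ takes at most $2^T(2T+1)\le e^{2T}$ values. The $L$ columns of block $j$ are independent of each other and of $V$. Writing $\mathsf I$ for mutual information under $Q$, we get
\[
\sum_{l\in\text{block }j}\mathsf I(Z_l;V,\Pi)\le\mathsf I\big((Z_l)_{l\in\text{block }j};\Pi\mid V\big)\le2T .
\]
Under $Q$, the variables $\iota_j$ and $Z'_j$ are independent of $V$, $\Pi$ and these columns. By Pinsker's and Jensen's inequalities, the laws of $(V,\Pi,Z_{\iota_j})$ and $(V,\Pi,Z'_j)$ are thus within $\sqrt{T/L}$ in total variation.

\emph{Step 4: truncation.} Under $Q$, when the probe selects an unread individual $t$, the pair $(\xi_t,Z'_{j,t})$ is independent of the past. The corresponding factor of $\Lambda(Z'_j)$ therefore has conditional second moment $(1-2\tau^2/\sigma^2)^{-1/2}\le e^{2\tau^2}$. Thus $\E_Q\Lambda(Z'_j)^2\le e^{2n\tau^2}$. For $A>0$, apply Step~3 to the function $F\min\{\Lambda,A\}$, and use $\min\{\Lambda,A\}\ge\Lambda-\Lambda^2/A$. Then \eqref{eq:change} gives
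\[
\PP^{(j-1)}(E)\ge\PP^{(j)}(E)-A\sqrt{T/L}-e^{2n\tau^2}/A .
\]
Optimizing over $A$ and summing over $j$,
\[
\PP^{(q)}(E)-\PP^{(0)}(E)\le2q\,e^{n\tau^2}(T/L)^{1/4}\le4e^{n\tau^2}T^{-\varepsilon/4}.
\]
Finally, $n\tau^2\le2c_1\log(ed)\le(\varepsilon/8)\log T$, so the right side is at most $\zeta$.
\end{proof}

\subsection{Regret from the Ambiguous Individuals}\label{sec:amb}

\begin{lemma}\label{lem:amb}
Fix $S\subset[T]$ and $u\ge1$. Let $B$ be the event that every member of $S$ is treated when at most $Du$ rewards have been observed. Put $\delta=\sqrt{c_1/u}$ and $\mu=p\,|S|\min\{1,\delta/H\}^\alpha$, with $\delta/0=\infty$. Then
\[
\sup\E[R_T(\Alg)]\ge\mu\delta\Big(c\,\big(\PP_0(B)-e^{-\mu/8}\big)_+^2-\zeta\Big).
\]
\end{lemma}

\begin{proof}
The set $S'=\{t\in S:|Hg_t|\le\delta\}$ has binomial size with mean at least $\mu$. So $|S'|\ge\mu/2$ except with probability $e^{-\mu/8}$. Consider the following $Du$-probe. It gives up if $|S'|<\mu/2$. Otherwise it draws $i$ uniformly from $S'$ and runs $\Alg$ until $i$ is assigned an action. It returns $(i,a_i)$, unless reaching this point would take more than $Du$ responses.

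Under $\PP_0$, the probe returns a pair with probability at least $\PP_0(B)-e^{-\mu/8}$. Under any prior, the expected regret is at least $(\mu/2)\cdot2\delta$ times the probability of returning a $\delta$-wrong pair. Apply Lemma~\ref{lem:probe} with $\beta=\min\{H,\delta\}$.
\end{proof}

For $S=[T]$ and $1\le u\le N$, we have $\mu\delta\ge cD\psi(u)$ and $\mu\ge c\sqrt T$. The event $B$ contains $\{t_{M-1}\le Du\}$. So, for large $T$,
\begin{equation}\label{eq:amb}
\PP_0(t_{M-1}\le Du)\ge1/2\quad\Longrightarrow\quad\sup\E[R_T(\Alg)]\ge cD\psi(u).
\end{equation}
Taking $u=N$ shows that every algorithm has worst-case regret at least $cD\psi(N)$.

\subsection{Some Batch Is Too Large, or the Last Batch Comes Too Early}\label{sec:bad}

We now prove \eqref{eq:lower}. If $M=1$, then $b_1=\psi(1)$ and \eqref{eq:amb} applies. Let $M\ge2$ and $b=b_M/2$. If $b<16\psi(N)$, the bound $cD\psi(N)$ suffices. So assume $b\ge16\psi(N)$.

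Since $b<b_M$, we have $\psi(u_{M-1})>b>\psi(N)$, and hence $u_{M-1}<N$. By Lemma~\ref{lem:grid}, $J=M-1$, and
\begin{equation}\label{eq:uncapped}
u_m=b\sqrt{u_{m-1}}\,e^{h^2u_{m-1}}<N\qquad\text{for all }m\in[M-1].
\end{equation}
Let $\kappa=\varepsilon/16$ and $\eta=\kappa c_1\rho^2/128$. For $0\le m\le M-1$, define
\[
\bar u_m=2^{(m^*-m)_+}u_m,\qquad T_m=\eta D\bar u_m .
\]
Then $T_m\ge8T_{m-1}$ and $T_{M-1}\le Du_{M-1}$. The events
\[
B_m=\{t_{m-1}\le T_{m-1},\ t_m>T_m\}\quad(1\le m<M),\qquad B_M=\{t_{M-1}\le T_{M-1}\}
\]
cover the sample space. If $\PP_0(B_M)\ge1/2$, then \eqref{eq:amb} gives regret at least $cD\psi(u_{M-1})\ge cDb$. Otherwise, as $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, some $m<M$ satisfies
\[
\PP_0(B_m)\ge2^{-|m-m^*|/4}/24 .
\]

Fix this $m$. The event $B_m$ can be decided by reading at most $T_{m-1}$ responses. Consider the $T_{m-1}$-probe that runs $\Alg$ and, on $B_m$, returns a uniform member of $S_m$ with its action. On $B_m$ we have $|S_m|\ge T_m/2$. Apply Lemma~\ref{lem:probe} with
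\[
\beta=H,\qquad\delta^2=\min\{1/16,\ c_1/(\eta\bar u_{m-1})\}.
\]
Here $\delta\ge\bar u_{m-1}^{-1/2}/4$ and $(1+H/\delta)^2\le2+2H^2/\delta^2\le4+\kappa h^2\bar u_{m-1}$. We obtain
\begin{equation}\label{eq:bad}
\sup\E[R_T(\Alg)]\ge T_m\,\delta\,\Big(c\,2^{-|m-m^*|/2}e^{-\kappa h^2\bar u_{m-1}}-\zeta\Big).
\end{equation}

\emph{Case $m\le m^*$.} By Lemma~\ref{lem:grid}, $h^2\bar u_{m-1}\le2h^2u_{m^*-1}\le2$ and $2^{m^*}\le C\log T$. So for large $T$, the error $\zeta$ is at most half of the first term in parentheses. Then \eqref{eq:bad} is at least
\[
cD\,\frac{\bar u_m}{\sqrt{\bar u_{m-1}}}\,2^{-(m^*-m)/2}=\frac{cD}{\sqrt2}\,\frac{u_m}{\sqrt{u_{m-1}}}\ge\frac{cDb}{\sqrt2}.
\]

\emph{Case $m>m^*$.} Now $\bar u_{m-1}=u_{m-1}$ and $\bar u_m=u_m$. Lemma~\ref{lem:grid}, \eqref{eq:uncapped} and $b\ge1$ give
\[
16^{m-1-m^*}\le h^2u_{m-1}\le\log N .
\]
The first term in parentheses is thus at least $cT^{-\varepsilon/16}/\log T$, which again exceeds $2\zeta$. By \eqref{eq:uncapped}, the bound \eqref{eq:bad} is at least $cDb\,e^{h^2u_{m-1}/2}\,2^{-(m-m^*)/2}\ge cDb$. This proves \eqref{eq:lower}.\hfill$\square$

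\subsection{Lower Bound for Arrival Order}\label{sec:arr}

Let $b=N^{1/(1+\omega+\dots+\omega^{M-1})}$. If $b<CM^2$ for a large constant $C$, then \eqref{eq:arrival} follows from \eqref{eq:floor} and \eqref{eq:lower}. Otherwise, define $v_0=1$, $v_m=b\,v_{m-1}^\omega$ and $T_m=\lfloor Dv_m\rfloor$, so that $T_M=T$.

Considering the first $m\ge1$ with $t_m\ge T_m$, we see that one of the events $\{t_{m-1}\le T_{m-1},\,t_m\ge T_m\}$ has $\PP_0$-probability at least $1/M$. On that event, all of $S=[T_m]$ is treated with at most $Dv_{m-1}$ rewards observed. Apply Lemma~\ref{lem:amb} with $u=v_{m-1}$. Then
\[
\mu\ge\mu\delta\ge cDv_mv_{m-1}^{-\omega}=cDb .
\]
Hence $e^{-\mu/8}\le1/(2M)$. Also $\zeta=o(M^{-2})$, because $M\le\log T$. This gives \eqref{eq:arrival}.\hfill$\square$

\section{Achievable Guarantees: Regret Upper Bound}\label{sec:upper}

In this section and in Appendix~\ref{app:est}, constants depend only on $(K,\gamma,\rho)$ unless stated otherwise.

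\subsection{Greedy Learning with a Waiting List}

Let $\Gamma=8\log(4K)$ and $k=\min\{d,\lceil32(16\Gamma/(\gamma\rho))^2s_0\rceil\}$. Let $\mathcal S$ be the set of unit vectors with at most $3k$ nonzero entries. Put $\|x\|_*=\max_{v\in\mathcal S}v^\top x$, the Euclidean norm of the $3k$ entries of $x$ of largest magnitude. By Assumption~\ref{as:sg} and a union bound over a net (Appendix~\ref{app:aux}), there is a constant $C_1$ with
\begin{equation}\label{eq:screen}
\PP\big(\max\nolimits_a\|x_{t,a}\|_*^2>C_1D\big)\le\rho/16 .
\end{equation}
Call individual $t$ \emph{regular} if $\max_a\|x_{t,a}\|_*^2\le C_1D$.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: Greedy learning with a waiting list}
\smallskip\hrule\smallskip
\noindent\textbf{Input:} cohort sizes $n_1\le\dots\le n_{J'}$ with sum at most $T$, where $J'\le M-1$. Set $\hat\theta_0=0$.

\noindent For $m=1,\dots,J'$:
\begin{enumerate}
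\item Let cohort $m$ be the next $n_m$ individuals. The \emph{score} of a regular member is its gap $\hat\Delta_t$ computed with $\hat\theta_{m-1}$ in place of $\theta^\star$. Other members have score zero.
\item Put the $\lfloor\rho n_m/2\rfloor$ members with the lowest scores on the waiting list. Break ties with independent uniform variables.
\item The other members form batch $m$. Give each the greedy action $a(\hat\theta_{m-1})$.
\item Fit a $k$-sparse least-squares estimate to batch $m$ by iterative hard thresholding (Appendix~\ref{app:aux}). Project it onto the unit ball to get $\hat\theta_m$.
\end{enumerate}
\noindent\textbf{Last batch:} treat everyone who is left, greedily with respect to $\hat\theta_{J'}$.
\smallskip\hrule
\medskip

\begin{theorem}\label{thm:upper}
For all $1\le s_0\le d$, $T\ge D$, $M\ge1$ and $h,\alpha\in[0,1]$, Algorithm~1 with the deterministic cohort sizes of Section~\ref{sec:sizes} uses at most $M$ batches and satisfies
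\[
\sup\E[R_T(\Alg)]\le C\,D\,b_M ,
\]
where $C$ depends only on $(K,\gamma,\rho)$.
\end{theorem}

Evaluating $b_M$, as we do in Appendix~\ref{app:rate}, gives the following.

\begin{corollary}\label{cor:rates}
Under the conditions of Theorem~\ref{thm:lower}, the minimax regret of self-directed $M$-batch algorithms is of order $Db_M$. Moreover:
\begin{enumerate}
\item[(a)] If $h=0$, then $b_M=N^{\frac12+\frac1{2(2^M-1)}}$.
\item[(b)] If $h>0$, then $b_2\asymp N^{2/(3+\alpha)}$, and $b_M\asymp N^{(1-\alpha)/2}+\log^{(M-2)}N$ for $M\ge3$. The constants depend only on $h$.
\item[(c)] Let $\alpha=0$ and $h\asymp N^{-\nu/2}$, with $\nu\in[0,1)$ and $M$ fixed and $N\to\infty$. Then $b_M=O(\sqrt N)$ if and only if $M\ge3+\lfloor\log_2\frac1{1-\nu}\rfloor$.
\end{enumerate}
\end{corollary}

Part (b) and \eqref{eq:arrival} give the table in the introduction.

\subsection{Regret Analysis}

Write $y_m=n_m/D$, and assume for now that $J'\ge1$ and $y_1\ge4/\rho$. For an estimate $\hat\theta$ with error $e=\hat\theta-\theta^\star$, put $W_t=2\max_a|x_{t,a}^\top e|$. When $t$ is treated greedily with respect to $\hat\theta$,
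\begin{equation}\label{eq:greedy}
\ell_t\le W_t,\qquad|\hat\Delta_t-\Delta_t|\le W_t,\qquad
\ell_t>0\ \Rightarrow\ W_t\ge\max\{\Delta_t,\hat\Delta_t\}.
\end{equation}

\subsubsection{Bounding the estimation error}

Removing the ambiguous cases does not harm estimation, however poor the previous estimate was.

\begin{lemma}\label{lem:est}
For $m\in[J']$ and $\lambda\ge0$, we have $\PP\big(n_m\|\hat\theta_m-\theta^\star\|^2>C_2(D+\lambda)\big)\le C_2e^{-\lambda}$.
\end{lemma}

The proof is in Appendix~\ref{app:est}. Since $D\ge1$, it follows that
\begin{equation}\label{eq:tail}
\PP\big(y_m\|\hat\theta_m-\theta^\star\|^2>z\big)\le Ce^{-cz}\qquad\text{for all }z\ge0 .
\end{equation}

\subsubsection{Regret from the clear cases}

\begin{lemma}\label{lem:clear}
The expected regret of batch $1$ is at most $Cn_1$. There is a constant $c_0>0$ such that, for $2\le m\le J'$, the expected regret of batch $m$ is at most $Cn_m\,y_{m-1}^{-1/2}e^{-c_0h^2y_{m-1}}$.
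\end{lemma}

\begin{proof}
The first claim follows from Assumption~\ref{as:sg}. For the second, write $y=y_{m-1}$ and $e=\hat\theta_{m-1}-\theta^\star$. Cohort $m$ is independent of $e$, so \eqref{eq:tail} gives $\E W_t^2\le C/y$ for each member $t$. By Cauchy--Schwarz, it suffices to prove
\begin{equation}\label{eq:goal}
\PP(t\in S_m,\ \ell_t>0)\le Ce^{-ch^2y}.
\end{equation}
We may assume $h>0$.

Choose $c_2>0$ so that $\PP(W_t>h/2\mid e)\le\rho/16$ whenever $\|e\|\le c_2h$. Given such an $e$, each score is below $h/2$ with probability at most $\rho/8+\rho/16+\rho/16=\rho/4$. This follows from Assumption~\ref{as:gap}(i), \eqref{eq:screen} and \eqref{eq:greedy}. By Hoeffding's inequality, all members with such scores fit on the waiting list, except with probability $e^{-cn_m}\le e^{-ch^2y}$. Also $\PP(\|e\|>c_2h)\le Ce^{-ch^2y}$, by \eqref{eq:tail}.

Outside these two exceptional events, everyone in $S_m$ is regular and has $\hat\Delta_t\ge h/2$. By \eqref{eq:greedy}, it remains to bound the probability that $t$ is regular and $W_t\ge h/2$. Let $\lambda=h^2y/(64C_1C_2)$. By Lemma~\ref{lem:est}, we have $n_{m-1}\|e\|^2\le C_2(D+\lambda)$ except with probability $C_2e^{-\lambda}$. Suppose that this bound holds.
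\begin{itemize}
\item If $\lambda\le D$, then $\|e\|^2\le2C_2/y$, and Assumption~\ref{as:sg} gives $\PP(W_t\ge h/2\mid e)\le2Ke^{-ch^2y}$.
\item If $\lambda>D$, we use that $e$ has at most $3k$ nonzero entries. A regular $t$ then has
\[
W_t^2\le4C_1D\|e\|^2\le8C_1C_2\lambda/y=h^2/8,
\]
so the event cannot occur.
\end{itemize}
This proves \eqref{eq:goal}.
\end{proof}

\subsubsection{Regret from the last batch}

\begin{lemma}\label{lem:final}
The expected regret of the last batch is at most $CD\psi(y_{J'})$.
\end{lemma}

\begin{proof}
For a fixed error $e$, let $\mathcal L(e)=\E[W_t\one\{\Delta_t\le W_t\}]$, the expectation being over a fresh individual. Put $\delta=\|e\|$. Clearly $\mathcal L(e)\le C\delta$. If $h,\delta>0$, split according to the size of the gap:
\[
\mathcal L(e)\le\E[W_t\one\{\Delta_t\le\delta\}]+\sum_{j\ge1}\frac{\E[W_t^3\one\{\Delta_t\le2^j\delta\}]}{(2^{j-1}\delta)^2}
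\le C\delta\sum_{j\ge0}4^{-j}\Big(\frac{2^j\delta}h\Big)^\alpha\le C\delta\Big(\frac\delta h\Big)^\alpha .
\]
Here we used Assumption~\ref{as:gap}(ii) and Remark~\ref{rem:gap}. For $e=\hat\theta_{J'}-\theta^\star$, the tail bound \eqref{eq:tail} now gives
\begin{equation}\label{eq:L2}
\big(\E\,\mathcal L(e)^2\big)^{1/2}\le C\psi(y_{J'})/N .
\end{equation}

Individuals who belong to no cohort are independent of $e$, so each has expected loss at most $\E\mathcal L(e)$. The waiting list needs more care, because its members were selected.

Condition on the identities of its members, and on the contexts, tie-breaking variables and rewards of everyone in batches $1,\dots,J'$. This determines all the estimates. The $k_m=\lfloor\rho n_m/2\rfloor\ge2$ postponed members of cohort $m$ are then iid. Their law is that of a fresh individual, conditioned on ranking below the lowest-ranked member of $S_m$. Let $U_m$ be the probability of this conditioning event. The postponed members have total conditional expected loss at most $k_m\mathcal L(e)/U_m$.

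The variable $U_m$ is distributed as the $(k_m+1)$-th smallest of $n_m$ independent uniform variables. Thus
\[
\E(k_m/U_m)^2=k_m^2\,\frac{n_m(n_m-1)}{k_m(k_m-1)}\le2n_m^2 .
\]
By Cauchy--Schwarz, the last batch has expected regret at most $\sqrt2\,T(\E\mathcal L(e)^2)^{1/2}$. Apply \eqref{eq:L2}.
\end{proof}

Together, Lemmas~\ref{lem:clear} and~\ref{lem:final} give
\begin{equation}\label{eq:total}
\E[R_T(\Alg)]\le CD\Big(y_1+\sum_{m=2}^{J'}\frac{y_m}{\sqrt{y_{m-1}}}\,e^{-c_0h^2y_{m-1}}+\psi(y_{J'})\Big).
\end{equation}

\subsubsection{Choosing the cohort sizes}\label{sec:sizes}

Let $A=\max\{2/c_0,4/\rho\}$. If $M=1$ or $N<8A$, use a single batch ($J'=0$). Its regret is $O(T)$, which is $O(Db_M)$ by $b_1=\psi(1)$ in the first case and by \eqref{eq:floor} in the second.

Otherwise, take $b=16b_M$ in \eqref{eq:grid}, with $J$ and $m^*$ as in Lemma~\ref{lem:grid}. Set
\[
\tilde y_m=A\,2^{-(m^*-m)_+}u_m,\qquad n_m=\big\lceil D\min\{\tilde y_m,N/8\}\big\rceil .
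\]
Let $J'$ be the first $m\in[J]$ with $\tilde y_m\ge N/8$, or $J$ if there is none. Lemma~\ref{lem:grid}(c) gives $y_1\ge A$. The $\tilde y_m$ are nondecreasing, and they grow by a factor of at least $16$ before index $J'$. Hence $\sum_{m\le J'}n_m\le2(T/8)(1+16/15)\le T$.

We bound the terms of \eqref{eq:total} using $y_m\le2\tilde y_m$, $y_{m-1}\ge\tilde y_{m-1}$ and Lemma~\ref{lem:grid}(b).
\begin{itemize}
\item For $m\le m^*$, we have $u_m\le3b\sqrt{u_{m-1}}$. So the $m$-th term, including $y_1$ when $m=1$, is at most $Cb\,2^{-(m^*-m)/2}$.
\item For $m>m^*$, since $c_0A\ge2$, the $m$-th term is at most $Cb\,e^{-h^2u_{m-1}}\le Cb\exp(-16^{m-1-m^*})$.
\item If $\tilde y_{J'}\ge N/8$, then $\psi(y_{J'})\le8\psi(N)\le b$. Otherwise $y_{J'}\ge u_J=u_{M-1}$, and $\psi(y_{J'})\le b$ by \eqref{eq:last}.
\end{itemize}
The terms sum to at most $Cb$, which proves Theorem~\ref{thm:upper}.\hfill$\square$

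\begin{remark}
For fixed $h>0$, the schedule need not depend on $h$. When $\alpha<1$, the sizes $y_1\asymp N^{(1-\alpha)/2}$ and $y_2\asymp N$ in \eqref{eq:total} give the optimal rate with three batches. Alternatively, start from a large constant $y_1$ and let $y_{m+1}=e^{\sqrt{y_m}}$, up to rounding and a cap at $N/8$. This schedule uses $\log^*N+O(1)$ batches and depends on neither $h$ nor $\alpha$. By \eqref{eq:total}, its regret is $O(DN^{(1-\alpha)/2})$ for every $\alpha\in[0,1]$. In both cases the constant depends on $h$.
\end{remark}

\section{Discussion}

The need for $\log\log T$ batches has two separate causes: nearly everyone may be almost indifferent between the actions, or the almost indifferent may be mixed in with everyone else. Choosing the order removes the second cause, and the recursion \eqref{eq:grid} measures what remains of the first. We close with three questions that our results leave open.

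\paragraph{Intermediate dimensions.}
The upper bound holds for all $d$, but we have matched it only under (H) and (F). In dense models of growing dimension, weak signals can be partly estimated, and the high-dimensional proof of Lemma~\ref{lem:probe} does not apply.

\paragraph{Narrower classes of instances.}
Our lower bound is a worst case over context and noise laws. Under (H), it uses the fact that the noise variance is bounded but not known exactly. Fewer batches may suffice for particular laws, such as Gaussian contexts, whose tails supply individuals with very large gaps.

\paragraph{Dependence on diversity.}
We have treated $K$, $\gamma$ and $\rho$ as constants. Diversity is what makes clear cases informative about ambiguous ones, and it would be useful to know the sharp tradeoff as it weakens.

\appendix

\section{Auxiliary Results}\label{app:aux}

\paragraph{Nets.}
For fixed $\eta\in(0,1)$, take an $\eta$-net of the unit sphere on each support of size $k'=\min\{d,3k\}$. Their union is a net of $\mathcal S$ with at most $\binom d{k'}(3/\eta)^{k'}\le e^{C_\eta D}$ points. The maximum of a linear form over $\mathcal S$ is at most twice its maximum over such a $1/2$-net. The same holds for a nonnegative quadratic form and a $1/4$-net.

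\begin{lemma}[{\citealp[Theorem~1]{JTK}}, for least squares]\label{lem:iht}
Let $f(\theta)=\|Y-X\theta\|^2$, and suppose that $0<\phi_-\le\|Xv\|^2\le\phi_+$ for all unit vectors $v$ with at most $2k+s_0$ nonzero entries. Let $k\ge32(\phi_+/\phi_-)^2s_0$. Starting from zero, alternate a gradient step on $f$ of size $1/(3\phi_+)$ with truncation to the $k$ largest entries in magnitude. After $O\big((\phi_+/\phi_-)\log(2+\|Y\|^2)\big)$ iterations, the iterate $\theta$ satisfies $f(\theta)\le\min_{\|\theta'\|_0\le s_0}f(\theta')+1$.
\end{lemma}

Algorithm~1 runs this method with $\phi_+=\Gamma n_m$ and $\phi_-=\gamma\rho n_m/16$. When $k=d$, it uses ordinary least squares.

\section{Proofs of Lemma~\ref{lem:grid} and Corollary~\ref{cor:rates}}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
For $0<u\le N$, the inequality $e^z\ge\sqrt{1+z}$ and \eqref{eq:floor} give
\begin{equation}\label{eq:ratio}
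\frac{b\sqrt u\,e^{h^2u}}u\ge b\sqrt{\frac{1+h^2u}u}\ge b\sqrt{\frac{1+h^2N}N}\ge\frac b{\psi(N)} .
\end{equation}
This proves (a). Part (b) follows from (a), the definition of $m^*$ and $h^2u_0\le1$.

For (c), let $q_m=u_m/u_{m-1}$. The cap $N$ is inactive for $m<m^*$, so $q_m\ge16$ there. For $2\le m<m^*$,
\[
q_m=\sqrt{q_{m-1}}\,e^{h^2(u_{m-1}-u_{m-2})}\le e\sqrt{q_{m-1}},
\qquad\text{that is,}\qquad q_{m-1}/e^2\ge(q_m/e^2)^2 .
\]
Since $q_{m^*-1}/e^2\ge2$, we get $u_1=q_1\ge2^{2^{m^*-2}}$. Finally, $4\log_2u_1\le u_1$ because $u_1\ge16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The first statement combines Theorems~\ref{thm:lower} and~\ref{thm:upper}.

(a) Until the cap is reached, $u_m=b^{2-2^{1-m}}$. Condition \eqref{eq:last} reads $b\sqrt{u_{M-1}}\ge N$, and its least solution is $b=N^{1/(2-2^{1-M})}$.

(b) For $u\ge1$ we have $\psi(u)\asymp Nu^{-(1+\alpha)/2}$. Since $u_1\asymp\min\{N,b\}$, this gives the order of $b_2$. Now let $M\ge3$.

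For the upper bound, take $b=\max\{\psi(N),\,h^{-2}\log^{(M-2)}N\}$. By \eqref{eq:ratio}, the sequence stays at $N$ once it gets there. If it had not got there by step $M-1$, we would have $h^2u_1\ge\log^{(M-2)}N$ and $h^2u_m\ge e^{h^2u_{m-1}}$ for $2\le m\le M-1$. This gives $h^2u_{M-1}\ge N$, a contradiction. So $u_{M-1}=N$ and $b_M\le b$.

For the lower bound, we already have $b_M\ge\psi(N)$. Take $b=\max\{1,b_M\}\le\sqrt2\,b_M$, and put $v_m=4\max\{u_m,eb\}$. Then $v_1=4eb$. Since $u_{m+1}\le be^{2u_m}$, we have $v_{m+1}\le v_me^{v_m/2}\le e^{v_m}$. Also $\psi(u)\ge N/(2u)$ for $u\ge1$, so \eqref{eq:last} implies
\[
N\le2b\,u_{M-1}\le2b^2e^{2u_{M-2}}\le\tfrac18v_{M-2}^2\,e^{v_{M-2}/2}\le e^{v_{M-2}} .
\]
Taking logarithms $M-2$ times gives $\log^{(M-2)}N\le v_1=4eb$.

(c) The condition on $M$ is equivalent to $1-2^{-(M-2)}>\nu$. If it holds, take $b=\sqrt N$. Then $u_m\ge N^{1-2^{-m}}$, so $h^2u_{M-2}$ grows at least like a positive power of $N$. For large $N$ this forces $u_{M-1}=N$, and \eqref{eq:last} holds.

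If it fails and $b=O(\sqrt N)$, then induction gives $u_m=O(N^{1-2^{-m}})$ for $m\le M-1$, because $h^2u_m=O(1)$ for $m\le M-2$. Hence $\psi(u_{M-1})/\sqrt N\to\infty$, and \eqref{eq:last} fails.
\end{proof}

\section{Proof of Lemma~\ref{lem:inst}}\label{app:inst}

The coordinates of $w_t$ are independent and symmetric, and each is either standard Gaussian or bounded by one. This gives Assumption~\ref{as:sg}.

For a unit vector $v$, we have $(v^\top x_{t,a})^2=(v^\top w_t)^2$ for both actions. Also $\E(v^\top w_t)^2\ge1/4$ and $\E(v^\top w_t)^4\le3$. The Paley--Zygmund inequality gives $\PP((v^\top w_t)^2\ge1/8)\ge1/192$, which implies Assumption~\ref{as:div}.

For Assumption~\ref{as:gap}, let $0<y\le h$, and let $w'_t$ be $w_t$ with its first coordinate set to zero. Then $\Delta_t=2|Hg_t+w_t'^\top\theta^\star|$. The law of $g_t$ is symmetric and unimodal, so among intervals of a given length the centered one has the most mass. Therefore
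\[
\PP(\Delta_t\le y\mid w'_t)\le\frac y{2H}+p\Big(\frac y{2H}\Big)^\alpha\le\frac\rho8\Big(\frac yh\Big)^\alpha .
\]
Taking $y=h$ gives (i). For (ii), use $|v^\top w_t|\le1+|v^\top w'_t|$ and $\E[1+(1+|v^\top w'_t|)^3]\le37$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

We adapt the restricted eigenvalue argument of \citet{RZ} so that it tolerates deletions. Condition on $\hat\theta_{m-1}$ and write $n=n_m$. Since $\|\hat\theta_m-\theta^\star\|\le2$, by enlarging $C_2$ we may assume $n\ge C(D+\lambda)$ for any given constant $C$.

For every member $t$ of cohort $m$, postponed or not, let $\bar x_t$ be the context of its greedy action. These vectors are iid. For a unit vector $v$, Assumption~\ref{as:sg} gives $\E e^{(v^\top\bar x_t)^2/4}\le\sqrt2K$, and hence
\[
\PP\Big(\sum_t(v^\top\bar x_t)^2>\Gamma n/2\Big)\le2^{-n}.
\]
A union bound over a $1/4$-net shows that, except with probability $e^{-cn}$,
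\begin{equation}\label{eq:upperRE}
\sum_t(v^\top\bar x_t)^2\le\Gamma n\qquad\text{for all }v\in\mathcal S .
\end{equation}

Next take an $\eta$-net with $\eta^2=\gamma\rho/(32\Gamma)$. By Assumption~\ref{as:div} and Hoeffding's inequality, except with probability $e^{-cn}$, every net point $v'$ has $|v'^\top\bar x_t|\ge\sqrt\gamma$ for at least $7\rho n/8$ members. Given $v\in\mathcal S$, choose $v'$ within distance $\eta$ on a common support. By \eqref{eq:upperRE}, at most $4\eta^2\Gamma n/\gamma=\rho n/8$ members have $|(v-v')^\top\bar x_t|>\sqrt\gamma/2$. At most $\rho n/2$ members are postponed. So at least $\rho n/4$ members of $S_m$ have $|v^\top\bar x_t|\ge\sqrt\gamma/2$, and
\begin{equation}\label{eq:lowerRE}
\sum_{t\in S_m}(v^\top\bar x_t)^2\ge\gamma\rho n/16\qquad\text{for all }v\in\mathcal S .
\end{equation}

Condition also on the contexts and tie-breaking variables of the cohort, and suppose that \eqref{eq:upperRE} and \eqref{eq:lowerRE} hold. The noises of batch $m$ remain independent and $1$-sub-Gaussian. A union bound over a $1/2$-net gives, except with probability $e^{-\lambda}$,
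\[
\max_{v\in\mathcal S}\sum_{t\in S_m}\xi_t\,v^\top\bar x_t\le C\sqrt{n(D+\lambda)} .
\]
Let $e$ be the error of the fit before projection. It has at most $k+s_0$ nonzero entries. By Lemma~\ref{lem:iht}, the residual sum of squares of the fit exceeds that of $\theta^\star$ by at most one. Therefore
\[
\frac{\gamma\rho n}{16}\|e\|^2\le\sum_{t\in S_m}(e^\top\bar x_t)^2\le2\sum_{t\in S_m}\xi_t\,e^\top\bar x_t+1\le C\sqrt{n(D+\lambda)}\,\|e\|+1 .
\]
Thus $n\|e\|^2\le C(D+\lambda)$. Projection onto the unit ball preserves sparsity and does not increase the error. The total failure probability is at most $2e^{-cn}+e^{-\lambda}\le3e^{-\lambda}$.\hfill$\square$

\end{document}
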